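# Minimax Regret of Linear Causal Bandits under Unlimited Model Fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of large temporal model fluctuations in causal bandits (CBs) with linear structural equation models (SEMs). Existing guarantees grow linearly with the aggregate deviation $C$ and are vacuous when the mechanisms change substantially in every round. Here every observational and interventional mechanism may change arbitrarily in every round, and the learner competes with the best fixed intervention for the models that actually occurred. The regret is shown to saturate as $C$ grows. Let $K_i$ be the number of sets of non-root nodes that contain node $i$ and lie on a common causal path, and let $\Phi=\sum_i\sqrt{K_i}$. An algorithm that observes only the reward has regret $\mathcal O(\Phi\sqrt T)$ for every $C$. Conversely, on every graph and for large $T$, every algorithm that observes all nodes has regret $\Omega(\Phi\sqrt T/L)$ once $C$ exceeds a graph-dependent multiple of $\sqrt T$. Here $L=\mathcal O(\log 2\Phi)$ is the length of the longest path. Over graphs with maximum in-degree $d\ge2$, the worst-case minimax regret is $\Theta\big((\sqrt2\,d)^{L-1}\sqrt T\big)$, with universal constants.

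## I. Motivation and Overview

A causal bandit is a sequential experiment on a causal network [1]. In each round, a learner intervenes on some nodes, observes the network, and collects the value of a reward node. With $N$ nodes there are $2^N$ interventions. The central question is how far the causal graph reduces the cost of searching among them.

**Motivation.** Yan, Mukherjee, Varıcı and Tajer [2], [3] raised this question for linear SEMs whose weights fluctuate around a nominal model. For a known deviation budget $C$, they obtain the upper bound $\tilde{\mathcal O}(d^{L-1/2}(\sqrt T+C))$ and the lower bound $\Omega(d^{L/2-2}\max\{\sqrt T,d^2C\})$. These bounds leave two questions.

The first is whether learning remains possible when fluctuations persist. The regret in [2], [3] is measured against the nominal optimal reward. A deviation that lowers the reward of every intervention is therefore charged to the learner, although no policy could avoid it. The linear term in $C$ does not tell us how well one can learn to intervene in the system that is actually running.

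The second is which property of the graph sets the regret. The bounds differ by a factor of about $d^{L/2}$, and they do not distinguish between graphs with the same $d$ and $L$.

**Contributions.** We answer both questions in the regime of large fluctuations, measuring regret on the actual models.

1. We give an algorithm with regret $\mathcal O(\Phi\sqrt T)$. It needs no deviation budget, nominal model, noise mean or eigenvalue condition (Theorem 3).
2. We prove a lower bound for *each* graph that matches this within a factor $\mathcal O(L)$ (Theorem 4). The algorithm sees only the reward, while the lower bound allows all nodes to be observed. Thus, under large fluctuations, knowing the graph can save an exponential factor, but observing its nodes saves at most a factor $\mathcal O(L)$.
3. We determine the worst-case dependence on $d$ and $L$ up to a universal constant (Corollary 7). The growth rates $d^{L/2}$ and $d^{L-1}$ both occur, on different graphs with the same $d$ and $L$.
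4. We extend the characterization to an oracle that switches interventions to follow the fluctuations (Theorem 6).

**Related literature.** Linear CBs with a fixed model are studied in [4], [5], with bounds in terms of $d$ and $L$. In adversarial causal Bayesian optimization [6], the mechanisms are fixed and the adversary's inputs are revealed after each round. Our fluctuations are not revealed.

For tabular Markov decision processes, regret on the corrupted models is studied in [7], where it is linear in the transition corruption. Adversarial transitions force regret exponential in the episode length [8], or in the number of adversarial steps [9]. Our masking construction is in the spirit of the lower bound in [8].

Lemma 1 below turns our problem into an adversarial linear bandit of some dimension $K$. Standard algorithms [10], [11] then give $\mathcal O(\sqrt{NKT})$, and the standard hidden-arm argument [12] gives $\Omega(\sqrt{KT})$. Section VI shows that each can miss the minimax rate by a polynomial factor.

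Our algorithm builds on the leverage bonus of [13], influence-function truncation [14], and exponential weights with level-dependent learning rates [15], [16]. The main difficulty in the lower bound is that a learner can exploit a fixed hidden polynomial by concentrating its measurements adaptively [17], [18]. We take the idea of answering this with a reactive environment from work on bandit principal component analysis [19]. To our knowledge, the damping construction used here, the parameter $\Phi$, and the resulting characterization are new.

**Notations.** We write $[N]=\{1,\dots,N\}$. The $i$-th column of a matrix $\mathbf A$ is $[\mathbf A]_i$, the Euclidean norm is $\|\cdot\|$, and $\preceq$ is the semidefinite order. Logarithms are natural unless a base is shown. For $S,a\subseteq[N]$, let $\chi_S(a)=(-1)^{|S\cap a|}$. The functions $\chi_S$ are orthonormal under the uniform distribution $\mathrm{Unif}$ on subsets of $[N]$. The mean of a function $f$ under a distribution $p$ is $\langle p,f\rangle$.

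## II. Causal Bandit Model

**Causal graphical model.** Let $\mathcal G$ be a known directed acyclic graph on $[N]$ with reward node $N$. Nodes with no directed path to $N$ cannot affect the reward, so we assume that there are none. Let $d$ be the maximum in-degree and $L\ge1$ the number of edges on a longest path. A *root* is a node without parents, and $\mathcal V_+$ is the set of non-root nodes.

**Intervention model.** As in [2]–[5], an intervention is a set $a\in\mathcal A=2^{[N]}$, and it replaces the incoming weights of its nodes. Round $t$ has an observational matrix $\mathbf D(t)$ and an interventional matrix $\mathbf D^*(t)$. Both are supported on the edges of $\mathcal G$ and have columns of norm at most one. Define

$$
[\mathbf D_a(t)]_i=\begin{cases}[\mathbf D^*(t)]_i,& i\in a,\\ [\mathbf D(t)]_i,& i\notin a.\end{cases}\tag{1}
$$

Under intervention $a$, the node values solve

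$$
\mathbf X=\mathbf D_a(t)^\top\mathbf X+\boldsymbol\epsilon(t),\tag{2}
$$

where the noise has mean $\boldsymbol\nu$. We assume that $|X_i|\le m$ for all nodes and interventions, for a known $m$.

**Causal bandit model.** In round $t$, the learner selects $a(t)$ and observes the resulting vector $\mathbf X(t)$. Let $\mu_t(a)$ be the mean of $X_N$ in (2). The regret is

$$
R(T)=\max_{a\in\mathcal A}\sum_{t=1}^T\mu_t(a)-\sum_{t=1}^T\mu_t(a(t)).\tag{3}
$$

The oracle in (3) knows the realized sequence of models. When the model is fixed, $\mathbb E[R(T)]$ is the regret of [2]–[5].

**Chains.** A *chain* is a subset of $\mathcal V_+$ that is contained in a directed path. Its nodes need not be adjacent, and the empty set counts. An *antichain* is a subset of $\mathcal V_+$ in which no node is an ancestor of another. Let $\mathcal K$ be the set of chains and $\mathcal K_i$ the set of chains containing $i$. Denote their sizes by $K$ and $K_i$. Define

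$$
\Phi=\sum_{i\in\mathcal V_+}\sqrt{K_i},\qquad
\Phi^\star=\max_{\mathcal U\text{ antichain}}\ \sum_{i\in\mathcal U}\sqrt{K_i}.\tag{4}
$$

Grouping nodes by the length of the longest path ending at them partitions $\mathcal V_+$ into $L$ antichains. Also, node $N$ can be added to any chain. Hence

$$
\Phi/L\le\Phi^\star\le\Phi,\qquad 2^L\le K=2K_N\le2\Phi^2.\tag{5}
$$

The parameter $\Phi$ is computable in polynomial time. Indeed, $K_i=u_iv_i$, where $u_i$ is one plus the sum of $u_j$ over the non-root ancestors of $i$, and $v_i$ is one plus the sum of $v_j$ over its descendants.

## III. Temporal Model Fluctuations

At the start of round $t$, the environment selects $\mathbf D(t)$, $\mathbf D^*(t)$ and a noise distribution with mean $\boldsymbol\nu$. It may randomize and use the entire past, but it does not see $a(t)$. We call it *oblivious* if its choices do not depend on the learner's actions.

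Following [2], the environment has *budget* $C$ if there are nominal matrices $\mathbf B,\mathbf B^*$ such that, almost surely,

$$
\max_{i\in[N]}\sum_{t=1}^T\max_{a\in\mathcal A}\big\|[\mathbf D_a(t)-\mathbf B_a]_i\big\|\le C.\tag{6}
$$

Here $\mathbf B_a$ is formed as in (1). A budget $C\ge T$ imposes no restriction, since one can take $\mathbf B=\mathbf B^*=\mathbf 0$.

Besides the benchmark (3), this model differs from [2] in three ways.

- **The actual model obeys (1).** The mechanism of a node depends on the intervention only through whether that node is targeted. In [2], a deviation may depend on the whole intervention. Without a budget, that would let the reward node alone simulate an unstructured bandit with $2^N$ arms, making the graph irrelevant.
- **The noise distribution may vary.** Our upper bounds allow this. Our lower bounds use it only to meet budgets $C<T$.
- **We bound each $|X_i|$ rather than $\|\mathbf X\|$.** Our upper bounds therefore also hold under the normalization of [2]. Our lower-bound instances have $\|\mathbf X\|=m\sqrt N$.

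The following structure survives all such fluctuations.

**Lemma 1 (Chain expansion).** *For every $t$, the function $\mu_t$ lies in the span of $\{\chi_S:S\in\mathcal K\}$.*

*Proof.* Solving (2), as in [4], gives

$$
\mu_t(a)=\sum_{i_0\to\cdots\to i_r=N}\nu_{i_0}\prod_{l=1}^r[\mathbf D_a(t)]_{i_{l-1},i_l},
$$

where the sum is over directed paths ending at $N$, including the path of length zero. By (1), the $l$-th factor is an affine function of $\chi_{\{i_l\}}(a)$. Expanding the product gives only functions $\chi_S$ with $S\subseteq\{i_1,\dots,i_r\}$. ∎

## IV. Chain-EW Algorithm

**Algorithm overview.** Chain exponential weights (Chain-EW) estimates the reward function directly, without estimating edge weights. It decides on the nodes in blocks, starting with the nodes that belong to the most chains. Later blocks contain more nodes, but each of these nodes affects fewer terms of the reward. Later blocks can therefore use larger learning rates. We assume $T\ge2K$. For smaller $T$, any policy satisfies our upper bound.

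**Blocks and learning rates.** Rank the nodes of $\mathcal V_+$ so that $K_{(1)}\ge K_{(2)}\ge\cdots$. Let $\bar q=\lfloor\log_2|\mathcal V_+|\rfloor$. For $0\le q\le\bar q$, block $\mathcal I_q$ consists of the nodes with ranks in $[2^q,2^{q+1})$. Write $a^q=a\cap(\mathcal I_0\cup\dots\cup\mathcal I_q)$ and $a^{-1}=\emptyset$. Intervening on a root has no effect, so the algorithm and its analysis consider only subsets of $\mathcal V_+$. Set

$$
r_q=2^qK_{(2^q)},\quad
b_q=\sum_{j=q}^{\bar q}\Big(\frac54\Big)^{j-q}\sqrt{r_j},\quad
\eta_q=\frac{2^{q/2}}{b_q\sqrt T},\quad
\lambda_q=\frac{\eta_q}{20},\quad
\gamma=\frac KT.\tag{7}
$$

**Intervention selection.** The algorithm maintains a distribution $\pi_t$, with $\pi_1$ uniform. It draws $a(t)$ from

$$
p_t=(1-\gamma)\pi_t+\gamma\,\mathrm{Unif}.\tag{8}
$$

**Robust estimation.** Let $\mathcal F_q$ be the span of the $\chi_S$ over chains $S\subseteq\mathcal I_0\cup\dots\cup\mathcal I_q$. Let $\mathcal F_{-1}$ be the constant functions. Let $\mathcal W_{t,q}$ be the orthogonal complement of $\mathcal F_{q-1}$ in $\mathcal F_q$ under the inner product of $L^2(p_t)$. For an orthonormal basis $\{e_l\}$ of $\mathcal W_{t,q}$, define

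$$
k_{t,q}(a,a')=\sum_le_l(a)e_l(a'),\qquad \ell_{t,q}(a)=k_{t,q}(a,a).
$$

Put $Y_t=X_N(t)/m$ and $\mathrm{clip}(x)=\max\{-1,\min\{1,x\}\}$. The estimate for level $q$ is

$$
g_{t,q}(a)=\frac1{\eta_q}\,\mathrm{clip}\big(\eta_q\,k_{t,q}(a,a(t))\,Y_t\big)+\eta_q\,\ell_{t,q}(a).\tag{9}
$$

It depends on $a$ only through $a^q$.

**Weight updates.** Set $y_{t,\bar q+1}=0$. For $q=\bar q,\dots,0$, compute

$$
x_{t,q}=g_{t,q}+y_{t,q+1},\qquad
y_{t,q}=\frac1{\lambda_q}\log\mathbb E_{a\sim\pi_t}\big[e^{\lambda_qx_{t,q}}\mid a^{q-1}\big].\tag{10}
$$

Thus $x_{t,q}$ is a function of $a^q$, $y_{t,q}$ is a function of $a^{q-1}$, and $y_{t,0}$ is a number. The new distribution is specified by its conditionals:

$$
\pi_{t+1}(a^q\mid a^{q-1})=\pi_t(a^q\mid a^{q-1})\,e^{\lambda_q(x_{t,q}-y_{t,q})}.\tag{11}
$$

> **Algorithm 1: Chain-EW**
>
> **Input:** horizon $T$, graph $\mathcal G$, bound $m$.
>
> **Initialization:** compute (7) and set $\pi_1=\mathrm{Unif}$.
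>
> **For** $t=1,\dots,T$:
> 1. Draw $a(t)$ from (8) and observe $X_N(t)$.
> 2. Form the estimates (9) for all levels.
> 3. Compute (10) and update the distribution by (11).

Like Robust-LCB [2], this algorithm enumerates the interventions. Our results concern regret, and we make no claim of computational efficiency.

## V. Regret Analysis

Let $f_t=\mu_t/m$, and let $f_{t,q}$ be its projection on $\mathcal W_{t,q}$. Lemma 1 gives

$$
f_t=\langle p_t,f_t\rangle+\sum_qf_{t,q}.\tag{12}
$$

Let $\mathbb E_t$ denote expectation given the past and the environment's choice for round $t$.

**Lemma 2 (Estimator concentration).** *For all $t$ and $q$, we have $\langle\pi_t,\ell_{t,q}\rangle\le2r_q$. Moreover, at every $a$,*

$$
|g_{t,q}|\le\frac2{\eta_q},\qquad
\mathbb E_t\,g_{t,q}\le f_{t,q}+2\eta_q\ell_{t,q},\qquad
\mathbb E_t\,g_{t,q}^2\le4\ell_{t,q},\qquad
\mathbb E_t\,e^{\eta_q(f_{t,q}-g_{t,q})}\le1.
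$$

*Proof.* See Appendix A.

**Theorem 3 (Regret upper bound).** *For every graph, horizon and environment, Chain-EW satisfies*

$$
\mathbb E[R(T)]\le350\,m\,\Phi\sqrt T.
$$

*Proof.* See Appendix B.

The next theorem shows that $\Phi$ is the correct parameter for each individual graph.

**Theorem 4 (Regret lower bound).** *Fix any graph, any $T\ge K^2$ and any $C\ge K\sqrt T$. For every learner that observes all nodes, there is an environment with budget $C$ in which*

$$
\mathbb E[R(T)]\ge\frac{m\,\Phi^\star\sqrt T}{5000}\ge\frac{m\,\Phi\sqrt T}{5000\,L}.
$$

*If $C\ge T$, the noise distribution can be kept fixed over time.*

*Proof.* See Appendices C and D.

The proof has two parts. First, random sign changes of the mechanisms make the intermediate nodes uninformative, while the mean reward can be any small combination of the chain functions. Second, the environment hides a random coefficient vector and damps it in the directions that the learner has measured heavily. This caps the learner's information however it concentrates its measurements. The damping removes only a small part of the signal, so a fixed intervention chosen with knowledge of the coefficients still performs well.

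By Theorems 3 and 4, the minimax regret changes by at most a factor $\mathcal O(L)$ as the budget grows from $K\sqrt T$ to infinity. For smaller budgets, a linear cost in $C$ is unavoidable under our benchmark too, even in oblivious environments.

**Theorem 5 (Oblivious fluctuations).** *For every graph, $T\ge1$, $C\ge1$ and learner, there is an oblivious environment with budget $C$ in which*

$$
\mathbb E[R(T)]\ge\frac m{30}\min\big\{T,\ C,\ \sqrt{KT}\big\}.
$$

*Proof.* See Appendix E.

Finally, let $R_M(T)$ be the regret against the best sequence of interventions that consists of at most $M$ constant segments.

**Theorem 6 (Tracking oracle).** *Fix any graph and $2\le M\le T/K^2$, with no budget restriction. The minimax value of $\mathbb E[R_M(T)]$ is at least $m\Phi^\star\sqrt{MT}/10^4$ and at most $\mathcal O(m\Phi\sqrt{MT}\log T)$.*

*Proof.* See Appendix F.

## VI. Evaluations on Specific Graphs

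**Worst case for given $d$ and $L$.** Over this class, the upper and lower bounds agree up to a constant.

**Corollary 7.** *Let $d\ge2$, $T\ge(2d)^{2L}$ and $C\ge(2d)^L\sqrt T$. The largest minimax regret over graphs with in-degree at most $d$ and longest path at most $L$ is*

$$
\Theta\big(m\,(\sqrt2\,d)^{L-1}\sqrt T\big),
$$

*with universal constants. This rate is attained by the complete $d$-ary tree directed toward the reward.*

*Proof.* Let $n_h(i)$ count the paths with $h$ edges from $i\in\mathcal V_+$ to $N$. Only $h\le L-1$ can occur, and $\sum_in_h(i)\le d^h$. Each such path has at most $d^{L-1-h}$ maximal backward extensions inside $\mathcal V_+$. Every chain containing $i$ lies in one of these extensions, and each extension has at most $L$ nodes. Hence

$$
K_i\le2^{L-1}\sum_hn_h(i)\,d^{L-1-h}.
$$

In particular, $K=2K_N\le(2d)^L$. Since the $n_h(i)$ are integers, subadditivity of the square root gives

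$$
\Phi\le2^{(L-1)/2}\sum_{h=0}^{L-1}d^h\,d^{(L-1-h)/2}\le3.5\,(\sqrt2\,d)^{L-1}.
$$

In the complete tree, the $d^{L-1}$ nodes at distance $L-1$ from the reward form an antichain, and each has $K_i=2^{L-1}$. Thus $\Phi^\star\ge(\sqrt2\,d)^{L-1}$. Apply Theorems 3 and 4. ∎

**Layered graphs.** Take $L\ge2$ layers of $d$ nodes followed by the reward, with consecutive layers fully connected. Every non-root node other than $N$ has $K_i=2(d+1)^{L-2}$. In the regime of Theorem 4, the minimax regret is therefore $m(d+1)^{L/2}\sqrt T$ up to a factor $\mathcal O(L)$. This graph has the same $d$ and $L$ as the tree, so these two parameters cannot determine the regret.

**Comparison of the bounds.** On the tree, the hidden-arm bound $\sqrt{KT}$ is $\mathcal O((2d)^{(L-1)/2}\sqrt T)$. Theorem 4 improves on it by a factor of order $d^{(L-1)/2}$.

For the upper bound, let $w\ge2$ be a power of two. Give the reward $w$ parents, each fed by its own root, and one further parent that ends a separate path with $2\log_2w$ non-root nodes. Then $\Phi=\Theta(w\log w)$. The standard linear-bandit bound has the coefficient $\sqrt{NK}=\Theta(w^{3/2})$.

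## VII. Conclusion

Against the best fixed intervention for the actual models, linear causal bandits admit $\sqrt T$ regret however much the mechanisms fluctuate. For large budgets, the coefficient is $\sum_i\sqrt{K_i}$ on every graph, up to a logarithmic factor. Its worst case for given $d$ and $L$ is of order $(\sqrt2\,d)^{L-1}$.

These results do not settle the gap in [2] for small budgets and the nominal benchmark. Also, Theorem 4 uses an environment that reacts to past interventions and has noiseless mechanisms in its deviating rounds. Whether the same rate holds for oblivious environments, or when every node has substantial noise, is left open.

## Appendix A. Proof of Lemma 2

Throughout the appendices, we rescale the noise so that $m=1$.

The dimension of $\mathcal W_{t,q}$ is the number of chains inside $\mathcal I_0\cup\dots\cup\mathcal I_q$ that meet $\mathcal I_q$. This is at most $\sum_{i\in\mathcal I_q}K_i\le r_q$. Hence $\langle p_t,\ell_{t,q}\rangle\le r_q$. Since $\gamma\le1/2$, we have $\pi_t\le2p_t$, which proves the first claim.

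For $h=\sum_{S\in\mathcal K}h_S\chi_S$, the Cauchy–Schwarz inequality gives

$$
h(a)^2\le K\sum_Sh_S^2=K\langle\mathrm{Unif},h^2\rangle\le\frac K\gamma\langle p_t,h^2\rangle=T\langle p_t,h^2\rangle.
$$

Taking $h=k_{t,q}(a,\cdot)$ yields $\ell_{t,q}(a)\le T$. Also, $b_q\ge\sqrt{r_q}\ge2^{q/2}$, so $\eta_q^2\le1/T$. Therefore

$$
\eta_q^2\,\ell_{t,q}(a)\le1.\tag{13}
$$

This proves $|g_{t,q}|\le2/\eta_q$.

Fix $a$ and put $V=k_{t,q}(a,a(t))Y_t$. By the definition of the kernel and $|Y_t|\le1$,

$$
\mathbb E_tV=f_{t,q}(a),\qquad\mathbb E_tV^2\le\ell_{t,q}(a).
$$

The bound on the mean of $g_{t,q}$ follows from $\mathrm{clip}(x)\le x+x^2$. The bound on its second moment follows from $g_{t,q}^2\le2V^2+2\eta_q^2\ell_{t,q}^2$ and (13). Finally, $e^{-\mathrm{clip}(x)}\le1-x+x^2$ for all real $x$. Hence

$$
\mathbb E_t\,e^{-\mathrm{clip}(\eta_qV)}\le\exp\big(-\eta_qf_{t,q}(a)+\eta_q^2\ell_{t,q}(a)\big),
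$$

which is the last claim. ∎

## Appendix B. Proof of Theorem 3

If $T<2K$, then $R(T)\le2T\le4\Phi\sqrt T$ by (5). Assume $T\ge2K$. By (12),

$$
\mathbb E[R(T)]=\mathbb E\max_a\sum_{t,q}f_{t,q}(a).\tag{14}
$$

**Step 1: Replacing rewards by estimates.** Fix $q$ and $a^q$. By Lemma 2, the variable $\exp\big(\eta_q\sum_t(f_{t,q}-g_{t,q})(a)\big)$ has mean at most one. There are at most $2^{2^{q+1}}$ values of $a^q$. Bounding the maximum of these exponentials by their sum and applying Jensen's inequality gives

$$
\mathbb E\max_a\sum_t(f_{t,q}-g_{t,q})(a)\le\frac{2^{q+1}\log2}{\eta_q}.\tag{15}
$$

**Step 2: The potential.** Define

$$
\Psi_t(a)=\sum_q\frac1{\lambda_q}\log\frac1{\pi_t(a^q\mid a^{q-1})}\ge0.
$$

By (10) and (11),

$$
\Psi_t(a)-\Psi_{t+1}(a)=\sum_q(x_{t,q}-y_{t,q})=\sum_qg_{t,q}(a)-y_{t,0}.\tag{16}
$$

Summing over $t$, we obtain for every $a$

$$
\sum_{t,q}g_{t,q}(a)\le\sum_q\frac{2^q\log2}{\lambda_q}+\sum_ty_{t,0}.\tag{17}
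$$

**Step 3: Bounding $y_{t,0}$.** We suppress $t$ in this step. Since $b_q\ge\frac54b_{q+1}$, we have $\eta_{q+1}\ge\frac53\eta_q$. Also, $\max|y_q|\le\max|x_q|$ by (10). Lemma 2 and backward induction give

$$
|x_q|\le\sum_{j\ge q}\frac2{\eta_j}\le\frac5{\eta_q}.
$$

Thus $|\lambda_qx_q|\le1/4$. Jensen's inequality and $e^u\le1+u+u^2$ for $|u|\le1$ now give

$$
\mathbb E_\pi[x_q\mid a^{q-1}]\le y_q\le\mathbb E_\pi[x_q+\lambda_qx_q^2\mid a^{q-1}].\tag{18}
$$

In particular, $|y_q|\le\frac54\mathbb E_\pi[\,|x_q|\mid a^{q-1}]$.

For a random function $h$, write $\|h\|_*^2=\mathbb E_t\langle\pi,h^2\rangle$. We have just shown that $\|y_q\|_*\le\frac54\|x_q\|_*$, and Lemma 2 gives $\|g_q\|_*^2\le8r_q$. Hence

$$
\|x_q\|_*\le\sqrt{8r_q}+\tfrac54\|x_{q+1}\|_*,
$$

where the last term is absent for $q=\bar q$. By the definition of $b_q$, it follows that $\|x_q\|_*^2\le8b_q^2$.

Average the upper bound in (18) under $\pi$ and sum over $q$. The terms $y_1,\dots,y_{\bar q}$ cancel, leaving

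$$
\mathbb E_t\,y_0\le\sum_q\big(\mathbb E_t\langle\pi,g_q\rangle+8\lambda_qb_q^2\big)
\le\sum_q\big(\langle\pi,f_q\rangle+4\eta_qr_q+0.4\,\eta_qb_q^2\big).
$$

By (8) and (12), $\sum_q\langle\pi,f_q\rangle=\langle\pi-p,f\rangle\le2\gamma$. Since $r_q\le b_q^2$,

$$
\mathbb E_t\,y_{t,0}\le2\gamma+4.4\sum_q\eta_qb_q^2.\tag{19}
$$

**Step 4: Summing over levels.** By (7), $2^q/\eta_q=\eta_qb_q^2T=2^{q/2}b_q\sqrt T$. Combine (14), (15), (17) and (19), and use $22\log2+4.4<20$. This gives

$$
\mathbb E[R(T)]\le2K+20\sqrt T\sum_q2^{q/2}b_q.
$$

Exchanging the order of summation,

$$
\sum_q2^{q/2}b_q\le\frac1{1-5/(4\sqrt2)}\sum_j2^j\sqrt{K_{(2^j)}}\le17.3\,\Phi.\tag{20}
$$

The last step uses $2^j\sqrt{K_{(2^j)}}\le2\sum_{2^{j-1}<l\le2^j}\sqrt{K_{(l)}}$. Finally, $2K\le\sqrt{2KT}\le2\Phi\sqrt T$. The total is at most $348\,\Phi\sqrt T$. ∎

## Appendix C. Masking the Intermediate Nodes

Call the nodes of $\mathcal V_+\setminus\{N\}$ *intermediate*. In all lower bounds, the noise at each root is the constant $1$, and the noise at every other node has mean zero.

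**Lemma 8 (Masking).** *Let $f=\sum_{S\in\mathcal K}c_S\chi_S$ with $\|c\|_1\le1$. There is a random model for one round with the following properties.*

1. *Under every intervention $a$, the intermediate nodes are independent fair signs. The reward is a sign with mean $f(a)$, independent of them.*
2. *With probability $1-\|c\|_1$, the round is* idle*: all weights and all mean rewards are zero. Otherwise, the round is* active*, and every column has norm at most one.*

*Proof.* In an idle round, use zero weights and independent fair signs as the noises at the non-root nodes.

With probability $|c_S|$, play an active round for the chain $S$. Set all non-root noises to zero. Choose a path $P$ from a root to $N$ that contains $S$. For each non-root $j$, choose a parent $p(j)$, taking its predecessor on $P$ if $j\in P$. Draw independent fair signs $s_j$ for the intermediate nodes, and put

$$
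s_N=\operatorname{sign}(c_S)\prod_{j\in P,\ j\text{ intermediate}}s_j.
$$

The only nonzero weights into $j$ are

$$
[\mathbf D]_{p(j),j}=s_j,\qquad
[\mathbf D^*]_{p(j),j}=\begin{cases}-s_j,&j\in S,\\ s_j,&j\notin S.\end{cases}
$$

Under intervention $a$, we have $X_j=s_j\,\chi_{S\cap\{j\}}(a)\,X_{p(j)}$. Multiplying along $P$ gives $X_N=\operatorname{sign}(c_S)\chi_S(a)$.

In topological order, each intermediate value is a fresh fair sign times a sign that is already determined. These values are therefore independent and uniform for every $S$, as they are in an idle round. Averaging over the choice of round proves the first property. ∎

An idle round can be replaced by an active round with $S=\emptyset$ and a fair sign in place of $\operatorname{sign}(c_S)$. This preserves the first property and keeps the noise fixed. We use this variant when $C\ge T$.

**Enforcing the budget.** Suppose that Lemma 8 is applied in each round to a function $F_t$, determined by a hidden parameter and the past interventions. Let $a^\circ$ be a random intervention drawn together with that parameter before play begins. Let $Z$ count the active rounds, and put $n=\lfloor C\rfloor$.

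Stop this environment by making every round after the $n$-th active round idle. The stopped environment satisfies (6) with $\mathbf B=\mathbf B^*=\mathbf 0$. The two environments can be coupled to agree until the stopping time. Idle rounds contribute no regret, and active rounds contribute at most $2$. Hence the regret in the stopped environment satisfies

$$
\mathbb E[R(T)]\ge\mathbb E\sum_t\big(F_t(a^\circ)-F_t(a(t))\big)-2\,\mathbb E(Z-n)_+,\tag{21}
$$

where the right side refers to the unstopped environment. A lower bound on this average also holds for some fixed value of the hidden parameter.

We will also use the following bound. For signs with means $x$ and $y$, where $|y|\le1/2$, the Kullback–Leibler divergence is at most the chi-square divergence:

$$
\mathrm{KL}\le\frac{(x-y)^2}{1-y^2}\le\frac43(x-y)^2.\tag{22}
$$

## Appendix D. Proof of Theorem 4

Fix an antichain $\mathcal U$ attaining $\Phi^\star$. A chain contains at most one node of $\mathcal U$, so the families $\mathcal K_i$, $i\in\mathcal U$, are disjoint. Define

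$$
\boldsymbol\phi_i(a)=(\chi_S(a))_{S\in\mathcal K_i}\in\{\pm1\}^{K_i}.
$$

**Step 1: The environment.** Draw independent uniform vectors $\boldsymbol\xi_i\in\{\pm1\}^{K_i}$ for $i\in\mathcal U$. Set $\sigma=10^{-3}/\sqrt T$ and

$$
\mathbf P_i(t)=\Big(\mathbf I+\frac1{50T}\sum_{s<t}\boldsymbol\phi_i(a(s))\boldsymbol\phi_i(a(s))^\top\Big)^{-1},
\qquad
F_t(a)=\sigma\sum_{i\in\mathcal U}\boldsymbol\phi_i(a)^\top\mathbf P_i(t)\,\boldsymbol\xi_i.
$$

Since $\mathbf 0\preceq\mathbf P_i(t)\preceq\mathbf I$, we have $\|\mathbf P_i(t)\boldsymbol\xi_i\|_1\le K_i$. The coefficients of $F_t$ therefore have $\ell_1$ norm at most $\sigma K\le10^{-3}$. In round $t$, apply Lemma 8 to $F_t$.

Let $H$ be the complete sequence of interventions and observations. Define

$$
\mathbf z_i(t)=\mathbf P_i(t)\boldsymbol\phi_i(a(t)),\qquad\mathbf Q_i=\mathbf I-\mathbf P_i(T+1).
$$

Both are functions of $H$. The Sherman–Morrison formula gives

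$$
\mathbf P_i(t)-\mathbf P_i(t+1)=\frac{\mathbf z_i(t)\mathbf z_i(t)^\top}{50T+\boldsymbol\phi_i(a(t))^\top\mathbf z_i(t)}.
$$

The denominator is at most $50T+K_i\le100T$. Summing over $t$ shows that, for every sequence of interventions,

$$
\sum_t\mathbf z_i(t)\mathbf z_i(t)^\top\preceq100\,T\,\mathbf I.\tag{23}
$$

Moreover, $\mathbf I-(\mathbf I+\mathbf A)^{-1}\preceq\mathbf A$ whenever $\mathbf A\succeq\mathbf 0$. Hence

$$
\mathbf 0\preceq\mathbf I-\mathbf P_i(t)\preceq\mathbf Q_i\preceq\mathbf I,\qquad\operatorname{tr}\mathbf Q_i\le K_i/50.\tag{24}
$$

**Step 2: The learner obtains little information.** Let $\mathbb P_{\boldsymbol\xi}$ be the law of $H$ given all hidden vectors. Let $\mathbb P_{\boldsymbol\xi}^{(i)}$ be the law when $\boldsymbol\xi_i$ is replaced by $\mathbf 0$.

Given the same past and current intervention, the observations under these laws differ only in the mean of the reward sign. The difference in means is $\sigma\mathbf z_i(t)^\top\boldsymbol\xi_i$. The chain rule, (22) and (23) give

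$$
\mathrm{KL}\big(\mathbb P_{\boldsymbol\xi}\,\big\|\,\mathbb P^{(i)}_{\boldsymbol\xi}\big)
\le\frac43\sigma^2\,\mathbb E_{\boldsymbol\xi}\sum_t\big(\mathbf z_i(t)^\top\boldsymbol\xi_i\big)^2
\le\frac43\sigma^2\cdot100\,TK_i.
$$

The reference law does not depend on $\boldsymbol\xi_i$, and the hidden vectors are independent. The mutual information therefore satisfies

$$
I(\boldsymbol\xi_i;H)\le I(\boldsymbol\xi_i;H\mid\boldsymbol\xi_{-i})\le1.5\cdot10^{-4}K_i.\tag{25}
$$

**Step 3: The learner collects little reward.** Let $\bar{\boldsymbol\xi}_i=\mathbb E[\boldsymbol\xi_i\mid H]$. Pinsker's inequality and the independence of the coordinates give

$$
\mathbb E\|\bar{\boldsymbol\xi}_i\|^2\le2\sum_{S\in\mathcal K_i}I(\xi_{i,S};H)\le2I(\boldsymbol\xi_i;H)\le3\cdot10^{-4}K_i.
$$

By (23) and the Cauchy–Schwarz inequality, $\|\sum_t\mathbf z_i(t)\|\le10T$. Consequently,

$$
\mathbb E\sum_tF_t(a(t))
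=\sigma\sum_{i\in\mathcal U}\mathbb E\Big[\bar{\boldsymbol\xi}_i^\top\sum_t\mathbf z_i(t)\Big]
\le0.174\,\sigma T\,\Phi^\star.\tag{26}
$$

**Step 4: The damping removes little signal.** Fix a matrix $\mathbf 0\preceq\mathbf Q\preceq\mathbf I$. Let $\boldsymbol\xi'$ be a uniform sign vector and $\mathbf w$ an independent standard Gaussian vector. Using $\cosh u\le e^{u^2/2}$,

$$
\mathbb E\,e^{\boldsymbol\xi'^\top\mathbf Q\boldsymbol\xi'/4}
=\mathbb E\,e^{\mathbf w^\top\mathbf Q^{1/2}\boldsymbol\xi'/\sqrt2}
\le\mathbb E\,e^{\mathbf w^\top\mathbf Q\mathbf w/4}
=\det(\mathbf I-\mathbf Q/2)^{-1/2}\le e^{\operatorname{tr}\mathbf Q/2}.
$$

The Donsker–Varadhan inequality states that $\mathbb E_Ph\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^h$. Apply it to the posterior and prior of $\boldsymbol\xi_i$ for each value of $H$, and then average. By (24) and (25),

$$
\mathbb E\,\boldsymbol\xi_i^\top\mathbf Q_i\boldsymbol\xi_i\le4I(\boldsymbol\xi_i;H)+2K_i/50\le0.0406\,K_i.
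$$

Since $(\mathbf I-\mathbf P_i(t))^2\preceq\mathbf I-\mathbf P_i(t)\preceq\mathbf Q_i$, we obtain for every $t$

$$
\mathbb E\big\|(\mathbf I-\mathbf P_i(t))\boldsymbol\xi_i\big\|\le0.202\sqrt{K_i}.\tag{27}
$$

**Step 5: A fixed intervention collects more.** Draw a uniform subset $b$ of $[N]\setminus\mathcal U$, independently of everything else. For $i\in\mathcal U$, put

$$
W_i(b)=\sum_{S\in\mathcal K_i}\xi_{i,S}\,\chi_{S\setminus\{i\}}(b),
\qquad
a^\circ=b\cup\{i\in\mathcal U:W_i(b)<0\}.
$$

Each set $S\setminus\{i\}$ is disjoint from $\mathcal U$. Hence $\boldsymbol\phi_i(a^\circ)^\top\boldsymbol\xi_i=|W_i(b)|$.

For fixed $b$, the variable $W_i(b)$ is a sum of $K_i$ independent signs. Its second moment is $K_i$, and its fourth moment is at most $3K_i^2$. Hölder's inequality gives

$$
\mathbb E\,\boldsymbol\phi_i(a^\circ)^\top\boldsymbol\xi_i\ge\sqrt{K_i/3}\ge0.577\sqrt{K_i}.\tag{28}
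$$

Let $\mathbf v_i=\mathbb E[\boldsymbol\phi_i(a^\circ)\mid\boldsymbol\xi]$. Its coordinates are the inner products of the sign-valued function $b\mapsto\chi_{\{i\}}(a^\circ)$ with the orthonormal functions $\chi_{S\setminus\{i\}}$. Bessel's inequality gives $\|\mathbf v_i\|\le1$. Since $b$ is independent of $(\boldsymbol\xi,H)$, (27) implies

$$
\mathbb E\,\boldsymbol\phi_i(a^\circ)^\top(\mathbf I-\mathbf P_i(t))\boldsymbol\xi_i
=\mathbb E\,\mathbf v_i^\top(\mathbf I-\mathbf P_i(t))\boldsymbol\xi_i\le0.202\sqrt{K_i}.
$$

Subtracting this from (28) and summing over $i$ and $t$ yields

$$
\mathbb E\sum_tF_t(a^\circ)\ge0.375\,\sigma T\,\Phi^\star.\tag{29}
$$

**Step 6: The budget.** If $C\ge T$, no stopping is needed. Otherwise, each round is active with conditional probability at most $\sigma K$. Since $n+1\ge K\sqrt T\ge4$,

$$
\mathbb E(Z-n)_+\le\mathbb E\binom Z{n+1}\le\Big(\frac{e\,\sigma KT}{n+1}\Big)^{n+1}\le\Big(\frac e{1000}\Big)^4<10^{-10}.
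$$

Combining (21), (26) and (29) gives

$$
\mathbb E[R(T)]\ge2.01\cdot10^{-4}\,\Phi^\star\sqrt T-2\cdot10^{-10}\ge\Phi^\star\sqrt T/5000.
$$

The second inequality of the theorem follows from (5). ∎

## Appendix E. Proof of Theorem 5

Let $\delta=\min\{T,C,\sqrt{KT}\}/(20T)$. Draw $a^\circ$ uniformly, and apply Lemma 8 in every round to

$$
F(a)=\frac\delta{K-1}\sum_{S\in\mathcal K\setminus\{\emptyset\}}\chi_S(a^\circ)\chi_S(a).
$$

Both this environment and its stopped version are oblivious. We have $F(a^\circ)=\delta$ and $|F|\le\delta$. For each fixed $a$, averaging over $a^\circ$ gives

$$
\mathbb EF(a)=0,\qquad\mathbb EF(a)^2=\frac{\delta^2}{K-1}\le\frac{2\delta^2}K.
$$

Let $\mathbb P_0$ be the law of the history when all rounds are idle. By (22) and the chain rule, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_{a^\circ})$ is at most $8\delta^2T/(3K)\le1/150$. By Pinsker's inequality, the average total variation distance is at most $0.06$.

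Under $\mathbb P_0$, the history is independent of $a^\circ$, so $\sum_tF(a(t))$ has mean zero. This sum lies in $[-\delta T,\delta T]$. Its mean under the true law is therefore at most $0.12\,\delta T$.

The number $Z$ of active rounds is binomial with mean $\delta T$. Since $n\ge1$,

$$
\mathbb E(Z-n)_+\le\frac{\mathbb E[Z(Z-1)]}{n+1}\le\frac{(\delta T)^2}C\le\frac{\delta T}{20}.
$$

By (21), the regret is at least $0.78\,\delta T$, which proves the claim. ∎

## Appendix F. Proof of Theorem 6

**Lower bound.** Run $M$ independent copies of the environment of Appendix D, each for $\lfloor T/M\rfloor\ge K^2$ rounds. Make any remaining rounds idle. The history of earlier copies is independent of the current hidden vectors, so it acts only as randomization for the learner. The oracle uses the corresponding $a^\circ$ in each copy. Its expected advantage is at least

$$
M\Phi^\star\sqrt{T/(2M)}/5000\ge\Phi^\star\sqrt{MT}/10^4.
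$$

**Upper bound.** Put $\tau=T/M\ge2K$, and use $\tau$ in place of $T$ in (7). Following the fixed-share idea [20], replace $\pi_{t+1}$ after each update by

$$
(1-1/T)\,\pi_{t+1}+\mathrm{Unif}/T.
$$

Lemma 2 and (19) hold for any current distribution $\pi_t$, so they remain valid. Identity (16) holds before the mixing step.

There are at most $\big(T\,2^{2^{q+1}}\big)^M$ sequences of values of $a^q$ with at most $M$ segments. The bound in (15) therefore becomes $M(2^{q+1}\log2+\log T)/\eta_q$.

With the convention $1/\lambda_{\bar q+1}=0$, summation by parts gives

$$
\Psi_t(a)=\sum_q\Big(\frac1{\lambda_q}-\frac1{\lambda_{q+1}}\Big)\log\frac1{\pi_t(a^q)}.
$$

The coefficients are nonnegative and sum to $1/\lambda_0$. Each mixing step therefore raises $\Psi$ by at most $2/(T\lambda_0)$. It also ensures $\Psi_t(a)\le\Psi_1(a)+(\log T)/\lambda_0$.

Sum (16) separately over the oracle's segments. The first term on the right of (17) is replaced by

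$$
M\sum_q\frac{2^q\log2}{\lambda_q}+\frac{M\log T+2}{\lambda_0}.
$$

Now $M2^q/\eta_q=T\eta_qb_q^2=2^{q/2}b_q\sqrt{MT}$, and $2\gamma T=2KM\le2\Phi\sqrt{MT}$. Adding the terms as in Appendix B and applying (20) gives $\mathbb E[R_M(T)]=\mathcal O(\Phi\sqrt{MT}\log T)$. ∎
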